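\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Body}{\mathit{Body}}
\newcommand{\Head}{\mathit{Head}}
\newcommand{\Gsp}{G^{sp}}
\newcommand{\Gpnn}{G^{pnn}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}}

\title{Beyond Tightness: The Cost of Cycles\\
in the Strictly Positive Dependency Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fandinno and Lifschitz showed that the stability of a model is easy to check
when the strictly positive dependency graph of a finite theory is acyclic.
We consider all other finite graphs. Let $\lambda$ be the number of nonempty
vertex sets that induce a subgraph without sinks. Stability can be checked in
time $\lambda+1$ times a polynomial. Conversely, for every graph with a cycle,
unsatisfiability of formulas with $\lfloor\log_2\lambda\rfloor$ variables
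reduces, nonuniformly, to checking stability for nondisjunctive rules with
exactly that graph. So checking has polynomial-size circuits on a class of
graphs if and only if $\lambda$ is polynomially bounded on it, under a circuit
hardness assumption for formula satisfiability that we also prove necessary.
For minor-closed classes no assumption is needed: the existence of a stable
model is in NP or is $\Sigma_2^p$-complete, and one self-loop can suffice for
hardness. If formulas may share subformulas, the upper and lower bounds extend
to the case when the traditional dependency graph is prescribed too.
\end{abstract}

\section{Introduction}

When the positive dependency graph of a finite logic program is acyclic, its
stable models are the models of its completion \cite{fag94}. When it is not,
the completion can be repaired by adding a formula for each loop \cite{lin04}.
For arbitrary propositional formulas there are two ways to draw the graph. The
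traditional graph $\Gpnn$ \cite{fer06} records positive nonnegated occurrences
of atoms, and its subgraph $\Gsp$ records only strictly positive occurrences.

Fandinno and Lifschitz \cite{fan23} proved that the acyclicity of the smaller
graph is enough, both for supported models of nondisjunctive rules and for
pointwise stable models of finite theories. They also gave a formula showing
that the theorems on loops and on splitting fail for $\Gsp$. This leaves open
how much can be inferred from $\Gsp$ when it does have cycles. Perhaps a few
short cycles are harmless, or perhaps some method other than loop formulas can
take advantage of them.

We answer this question for finite theories, one graph at a time. What matters
is the number $\lambda$ of nonempty sets of atoms in which every atom has a
$\Gsp$-edge to a member of the same set.
\begin{enumerate}
\item[(i)] The loop formulas for these sets and for singletons characterize
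stable models (Theorem~\ref{th:upper}). For every graph, $\lambda$ loop formulas
are needed by a single theory of polynomial size that has this graph, up to
isolated vertices (Theorem~\ref{th:realize}).
\item[(ii)] For every graph with a cycle, checking stability is at least as
hard, under nonuniform reductions, as testing a formula with
$\lfloor\log_2\lambda\rfloor$ variables for unsatisfiability
(Theorem~\ref{th:embed}).
\item[(iii)] So on no class of graphs with superpolynomial $\lambda$ can the
cost be lowered to $\lambda^{1-\varepsilon}$ times a polynomial, unless circuits
beat exhaustive search for formula satisfiability by an exponential factor, for
infinitely many numbers of variables (Theorem~\ref{th:classes}).
\item[(iv)] For classes closed under a natural notion of minor, the existence of
a stable model is in NP or is $\Sigma_2^p$-complete, and two families of graphs
account for all hard cases (Theorem~\ref{th:minors}).
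\end{enumerate}
These lower bounds hold for nondisjunctive rules with arbitrary bodies. Results
(i)--(iii) have counterparts in which $\Gsp$ and $\Gpnn$ are both prescribed.
There the lower bounds use general formulas, and they need either shared
subformulas or a quasi-polynomial increase in length.

The closest earlier lower bounds concern worst-case graphs. The existence of a
stable model is $\Sigma_2^p$-complete for disjunctive programs \cite{eit95} and
for propositional theories \cite{pea01}, and Ferraris \cite[Section~2.5]{fer11}
showed that it remains so for nondisjunctive rules with implications in their
bodies. Lifschitz and Razborov \cite{lif06} proved, assuming
$\mathrm{P}\not\subseteq\mathrm{NC}^1/\mathrm{poly}$, that some normal programs
have no short equivalent formulas without new atoms. With new atoms, normal
programs have short translations however many loops they have \cite{ben94}. Our
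bounds apply to each graph separately, and to methods that introduce new atoms.

Other work classifies programs by the arities of their rules \cite{tru11}, or by
treewidth and the size of strongly connected components \cite{fan21}, or selects
the relevant loops by inspecting the rules themselves \cite{geb11}. The idea of
classifying \emph{all} classes of graphs comes from constraint satisfaction
\cite{gro07,mar10}. We know of no earlier classification of this kind
for~$\Gsp$.

\section{Review: Two Graphs and Unfounded Sets}\label{sec:review}

Formulas are built from atoms and $\bot$ using $\land,\lor,\to$. We write
$\neg F$ for $F\to\bot$, and $\top$ for $\bot\to\bot$ and for the empty
conjunction. A \emph{theory} is a finite set of formulas, and an
\emph{interpretation} is a set of atoms occurring in it. A \emph{nondisjunctive
rule} has the form $\Body\to a$, where $a$ is an atom and $\Body$ is any
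formula. Formulas are normally written out as strings. When we say that they are
given \emph{with sharing}, each distinct subformula is stored only once.

The \emph{reduct} $F^I$ has $\bot$ in place of each maximal subformula of $F$
that is false in $I$ \cite{fer11}. All atoms of $F^I$ belong to $I$, and
$I\models F^I$ iff $I\models F$. Up to equivalence, taking the reduct commutes
with $\land$ and $\lor$, and with every implication that is true in $I$. The
reduct of $\neg F$ contains no atoms and has the truth value that $\neg F$ has
in~$I$.

Let $I$ be a model of $T$. Call a nonempty set $Y\subseteq I$ \emph{unfounded}
if $I\setminus Y\models T^I$. The model $I$ is \emph{stable} if it has no
unfounded sets, and \emph{pointwise stable} if it has no unfounded singletons.
For each set $Y$ of atoms, Ferraris et al.\ \cite{fer06} define a \emph{loop
formula} of polynomial size. We need only one property of it: a model $I$ of $T$
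violates the loop formula for $Y$ iff $Y\cap I$ is unfounded.

An occurrence in a formula is \emph{strictly positive} if it lies in no
antecedent, \emph{positive} if it lies in an even number of antecedents, and
\emph{nonnegated} if it lies in no subformula $\neg F$. The \emph{rules} of a
formula are its strictly positive occurrences of implications. The graphs
$\Gsp(T)$ and $\Gpnn(T)$ have the atoms of $T$ as vertices. For each rule
$\Body\to\Head$ of a member of $T$, they have edges from every strictly positive
atom of $\Head$
\begin{itemize}
\item to every atom with a strictly positive occurrence in $\Body$, in the case
of $\Gsp(T)$;
\item to every atom with a positive nonnegated occurrence in $\Body$, in the
case of $\Gpnn(T)$.
\end{itemize}

All graphs below are finite and directed, and may have self-loops. By a
\emph{pair} $(G,H)$ we mean two graphs on the same set $V$ of $n$ atoms such
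that every edge of $G$ is an edge of $H$. The theory $T$ \emph{has graphs}
$(G,H)$ if $\Gsp(T)=G$ and $\Gpnn(T)=H$.

\section{The Loops That Matter}\label{sec:loops}

A nonempty set $Y\subseteq V$ is \emph{anchored} in $G$ if every vertex of $Y$
has a $G$-edge to a vertex of $Y$. It is an \emph{anchored loop} of $(G,H)$ if,
in addition, the subgraph of $H$ induced by $Y$ is strongly connected. We write
$\lambda(G)$ for the number of anchored sets and $\lambda(G,H)$ for the number
of anchored loops. Clearly $\lambda(G,H)\le\lambda(G)$, with equality when $H$
is complete. Both numbers are $0$ exactly when $G$ is acyclic.

Consider two examples from \cite[Section~4]{fan23}. For the theory
\begin{equation}\label{ex}
p\to q,\qquad ((q\to r)\to r)\to p,
\end{equation}
the set $\{p,q\}$ is strongly connected in $\Gpnn$. It is not anchored, because
the only $\Gsp$-edge from $p$ goes to $r$. Replacing $r$ by $p$ gives the
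counterexample of that paper. Now $\{p,q\}$ is an anchored loop, and its loop
formula is the one that turned out to be missing.

The number $\lambda(G)$ has little to do with the size of strongly connected
components. For a directed cycle of any length it is $1$. It is exponential for
the following two graphs, whose components are singletons:
\begin{itemize}
\item $B_k$, which has $k$ vertices, a self-loop at each, and no other edges;
here $\lambda=2^k-1$;
\item $S_k$, which has one vertex with a self-loop and $k$ more vertices with an
edge to it; here $\lambda=2^k$.
\end{itemize}
Intermediate values occur too. For $k$ disjoint paths of $\ell$ vertices, each
ending in a self-loop, $\lambda=(\ell+1)^k-1$.

\begin{theorem}\label{th:upper}
If $T$ has graphs $(G,H)$, then every minimal unfounded set of a model of $T$ is
a singleton or an anchored loop. So a model is stable iff it satisfies the loop
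formulas for these sets. Stability can be checked in time
$(\lambda(G,H)+1)N^{O(1)}$, where $N$ is the size of the input, with or without
sharing.
\end{theorem}

This is a direct combination of arguments from \cite{fer06} and \cite{fan23}.
The rest of the paper concerns its optimality.

\section{How Hard Is Your Graph?}

\subsection{Prescribing Unfounded Sets}

Theorem~\ref{th:upper} restricts the sets that can be minimal unfounded. The
graphs impose no further restriction: any condition on these sets can be
programmed. If $X$ is a set of atoms disjoint from $V$, then $G+X$ denotes $G$
with the elements of $X$ added as isolated vertices.

\begin{theorem}\label{th:realize}
Let $(G,H)$ be a pair, $X$ a finite set of atoms disjoint from $V$, and $\psi$ a
formula over $V\cup X$. There are theories $T_a$ and $T_b$ whose models are the
sets $V\cup A$ with $A\subseteq X$, and which have the following properties.
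\begin{enumerate}
\item[(a)] $T_a$ consists of nondisjunctive rules, and $\Gsp(T_a)=G+X$. The
unfounded sets of $V\cup A$ are exactly the anchored sets $Y$ such that
$Y\cup A\models\psi$.
\item[(b)] $T_b$ has graphs $(G+X,H+X)$. Every unfounded set of $V\cup A$ is an
anchored set $Y$ such that $Y\cup A\models\psi$, and every anchored loop with
this property is unfounded.
\end{enumerate}
The theory $T_a$ does not depend on $H$ and can be constructed in polynomial
time. The theory $T_b$ can be constructed in polynomial time with sharing, and
in time $n^{O(\log n)}$ times a polynomial without sharing.
\end{theorem}

For instance, take $X=\{x_v:v\in V\}$ and
$\psi=\bigwedge_{v\in V}(v\leftrightarrow x_v)$. For each anchored set $Y$, the
model $V\cup\{x_v:v\in Y\}$ of $T_a$ has $Y$ as its only unfounded set. It can
be eliminated only by the loop formula for a set whose intersection with $V$ is
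$Y$. Thus any description of the stable models of $T_a$ by $T_a$ and loop
formulas uses at least $\lambda(G)$ of them. In the same way, $T_b$ needs at
least $\lambda(G,H)$.

\subsection{Encoding Satisfiability}

The next theorem applies to every method of checking stability, whether or not
it uses loop formulas.

\begin{theorem}\label{th:embed}
Let $2^m\le\lambda(G)$. There is a string $w$ of $O(n^3)$ bits, depending only
on $G$ and $m$, with the following property. Given $G$ and $w$, any formula
$\varphi$ over $X\cup\{z_1,\dots,z_m\}$ can be converted in polynomial time into
a set $T$ of nondisjunctive rules such that
\begin{itemize}
\item $\Gsp(T)=G+X$, and
\item the stable models of $T$ are the sets $V\cup A$, $A\subseteq X$, for which
no values of $z_1,\dots,z_m$ extend $A$ to a model of $\varphi$.
\end{itemize}
If $2^m\le\lambda(G,H)$, the same holds for a theory $T$ with graphs
$(G+X,H+X)$, within the time bounds stated for $T_b$; now $w$ depends on $H$ as
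well. In both cases a random string works with probability at least $1/2$.
\end{theorem}

When $X$ is empty, $V$ is the only model of $T$, and it is stable iff $\varphi$
is unsatisfiable.

\subsection{Arbitrary Classes of Graphs}

For $0\le\alpha\le1$, let $\mathrm{S}(\alpha)$ be the following assertion.
\begin{quote}
There are a constant $c$, an infinite set $M$ of positive integers, and numbers
$\varepsilon_m\to0$ such that, for all $m\in M$ and $s\ge m$, some Boolean
circuit of size at most $2^{(\alpha+\varepsilon_m)m}s^c$ recognizes the
unsatisfiable formulas of length at most $s$ over $z_1,\dots,z_m$.
\end{quote}
Let $\mathrm{NS}(\alpha)$ be the same assertion for nondeterministic circuits.
Exhaustive search gives $\mathrm{S}(1)$, and we know of no proof of either
assertion for any $\alpha<1$. We do not use the exponential time hypothesis,
whose refutation was recently announced \cite{ope26}. That result concerns
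clauses of bounded width, and the corresponding question about algorithms
remains open even for clauses of unbounded width \cite{bru26,kun26}. Note that
denying $\mathrm{S}(\alpha)$ is a stronger assumption than denying the existence
of such an algorithm for formulas, because it excludes circuits, and excludes
them for all large $m$.

Let $\mathcal C$ be a class of graphs, with vertices numbered consecutively. We
say that \emph{checking has exponent $\alpha$} on $\mathcal C$ if, for all
$G\in\mathcal C$ and $N\ge n$, a circuit of size $(\lambda(G)+1)^\alpha N^{O(1)}$
decides stability on inputs $(T,I)$ of size at most $N$ with $\Gsp(T)=G$. The
hidden constants depend only on $\mathcal C$, but the circuit may depend on $G$
in any way. We say that \emph{existence has exponent $\alpha$} if
nondeterministic circuits of that size recognize the theories with graph $G$
that have a stable model. For example, a polynomial-time translation into
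satisfiability, with or without new atoms, gives exponent $0$ for existence. By
Theorem~\ref{th:upper}, both problems always have exponent $1$. For classes of
pairs the definitions are the same, with $\lambda(G,H)$ in place of
$\lambda(G)$.

\begin{theorem}\label{th:classes}
Let $\mathcal C$ be a class of graphs.
\begin{enumerate}
\item[(a)] If $\lambda$ is bounded on $\mathcal C$ by a polynomial in $n$, then
for theories with $\Gsp(T)\in\mathcal C$ checking stability is in {\rm P}, and
the existence of a stable model is in {\rm NP}.
\item[(b)] Otherwise, exponent $\alpha$ for checking implies
$\mathrm{S}(\alpha)$, and exponent $\alpha$ for existence implies
$\mathrm{NS}(\alpha)$. This is so even if the inputs are limited to sets of
nondisjunctive rules.
\item[(c)] If $\mathrm{S}(0)$ holds, then checking has exponent $0$ on some
class on which $\lambda$ is not polynomially bounded. The same is true for
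$\mathrm{NS}(0)$ and existence.
\end{enumerate}
Parts (a) and (b) hold also for classes of pairs, if the inputs are arbitrary
theories with sharing. Without sharing, (a) holds for pairs, and (b) holds for
classes of pairs on which $\log\lambda(G,H)/\log^2n$ is unbounded.
\end{theorem}

Thus the statement ``checking has polynomial-size circuits on exactly those
classes of graphs on which $\lambda$ is polynomially bounded'' is
\emph{equivalent} to the failure of $\mathrm{S}(0)$.

Our lower bound for pairs does not carry over to nondisjunctive rules. Let $G=H$
be a comb: a path of $k$ vertices, with one more vertex (a tooth) attached to
each of them, and all edges going both ways. There are at least $2^k-1$ anchored
loops. Yet for nondisjunctive rules with these graphs, stability can be checked
in polynomial time. Indeed, an anchored loop consists of an interval of the path
and some of its teeth. For each interval contained in $I$, start with $Y$ equal
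to that interval, and suppose that $I\setminus Y$ violates the reduct of a rule
$\Body\to a$. By Lemma~\ref{lem:mono}(b) below, adding teeth to $Y$ can repair
this only if $a$ is on the path and its own tooth is among those added. So we
add that tooth if it is in $I\setminus Y$, discard the interval otherwise, and
repeat. Singletons are tested separately.

\subsection{Two Obstructions}

For classes with more structure there is a dichotomy that needs neither advice
strings nor assumptions. Suppose that the only edge leaving $v$ goes to
$u\ne v$. To \emph{bypass} $v$ is to redirect to $u$ all edges entering $v$, and
then delete $v$. A \emph{minor} of $G$ is a graph obtained from $G$ by deleting
edges and vertices, bypassing vertices, and renaming.

\begin{theorem}\label{th:minors}
If neither $B_k$ nor $S_k$ is a minor of $G$, then $\lambda(G)<(n+1)^{k(k-1)}$.
For any class $\mathcal C$ closed under minors, and theories with
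$\Gsp(T)\in\mathcal C$, the following holds.
\begin{enumerate}
\item[(a)] If $\mathcal C$ omits some $B_k$ and some $S_k$, then checking
stability is in {\rm P}, and the existence of a stable model is in {\rm NP}.
\item[(b)] Otherwise these problems are {\rm coNP}-complete and
$\Sigma_2^p$-complete respectively, even for nondisjunctive rules.
\end{enumerate}
\end{theorem}

The case $k=1$ is the acyclic case studied in \cite{fan23}. The graphs $S_k$
show how abruptly it ends: the existence of a stable model is
$\Sigma_2^p$-complete for nondisjunctive rules even when the only cycle of
$\Gsp$ is one self-loop.

\section{Proofs of Theorems}

The two lemmas below are essentially known. Their parts (a) correspond to
Lemmas~1 and~2 of \cite{fan23}, the first of which is taken from \cite{lif13}.
Their parts (b) are Lemmas~3 and~4 of \cite{har16}, which descend from
\cite{fer06}.

\begin{lemma}\label{lem:mono}
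Let $J\subseteq K\subseteq I$ and $K\models F^I$. Then $J\models F^I$ if
\begin{enumerate}
\item[(a)] no atom of $I\setminus J$ has a strictly positive occurrence in $F$,
or
\item[(b)] no atom of $K\setminus J$ has a positive nonnegated occurrence in
$F$.
\end{enumerate}
\end{lemma}

\pf{Proof.}
(a) Since $F^I$ is not $\bot$, we have $I\models F$. We show by induction that
this implies $J\models F^I$. Atoms, $\bot$, conjunctions and disjunctions are
immediate. Let $F$ be $F_1\to F_2$. Either $I\not\models F_1$, so that $F_1^I$
is $\bot$, or $I\models F_2$, so that $J\models F_2^I$ by induction.

(b) Negated occurrences of atoms disappear in the reduct. So every occurrence of
an atom of $K\setminus J$ in $F^I$ lies in an odd number of antecedents. Making
these atoms false preserves the truth of $F^I$.

\begin{lemma}\label{lem:descent}
Let $Z\subseteq Y\subseteq I$ and $I\setminus Y\models F^I$. Then
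$I\setminus Z\models F^I$ if
\begin{enumerate}
\item[(a)] $\Gsp(\{F\})$ has no edge from $Z$ to $Y$, or
\item[(b)] $\Gpnn(\{F\})$ has no edge from $Z$ to $Y\setminus Z$.
\end{enumerate}
\end{lemma}

\pf{Proof.}
Put $J=I\setminus Y$ and $K=I\setminus Z$, and use induction on $F$. Both
conditions are inherited by strictly positive subformulas, and the only
nontrivial case is that of an implication $\Body\to\Head$. It is true in $I$,
since $J$ satisfies its reduct. Assume $K\models\Body^I$. Then $I\models\Body$,
hence $I\models\Head$. We have to show that $K\models\Head^I$.

If no atom of $Z$ is strictly positive in $\Head$, this follows from
$I\models\Head^I$ by Lemma~\ref{lem:mono}(a). Otherwise, condition (a) or (b) of
the present lemma implies the corresponding condition of Lemma~\ref{lem:mono}
for $\Body$. Hence $J\models\Body^I$, and so $J\models\Head^I$. The induction
hypothesis gives $K\models\Head^I$.

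\pf{Proof of Theorem~\ref{th:upper}.}
Let $Y$ be a minimal unfounded set with at least two elements. If some $v\in Y$
had no $G$-edge into $Y$, then $\{v\}$ would be unfounded by
Lemma~\ref{lem:descent}(a). If the subgraph of $H$ induced by $Y$ were not
strongly connected, it would have a strongly connected component $Z\ne Y$
without outgoing edges, and $Z$ would be unfounded by
Lemma~\ref{lem:descent}(b). So $Y$ is an anchored loop. The assertion about loop
formulas follows from the property quoted in Section~\ref{sec:review}.

The graphs of $T$ can be computed, and any given set can be tested for being
unfounded, in polynomial time, by recursion over the distinct subformulas. It
remains to list the anchored loops. Given $v\in W\subseteq V$, repeatedly delete
from $W$
\begin{itemize}
\item the vertices without a $G$-edge into $W$, and
\item the vertices outside the strongly connected component of $v$ in the
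subgraph of $H$ induced by $W$,
\end{itemize}
until nothing changes or $v$ is deleted. (End components of Markov decision
processes are computed in a similar way \cite{dea97}.) No step deletes an
element of an anchored loop that contains $v$ and is contained in $W$. If $v$
survives, what remains is an anchored loop, so it is the largest such loop.

By trying every $v$, we can therefore decide in polynomial time whether some
anchored loop lies between two given sets. Now decide the membership of the
vertices one after another, following a branch only when it is consistent with
some anchored loop. This lists all anchored loops with polynomial delay.

\pf{Proof of Theorem~\ref{th:realize}.}
Both theories include the rules
\begin{equation}\label{base}
\neg v\to v\quad(v\in V),\qquad\qquad \neg\neg x\to x\quad(x\in X).
\end{equation}
These rules contribute no edges to either graph. Their models are the sets
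$I=V\cup A$ with $A\subseteq X$, and these sets will satisfy all the formulas
added below. The reduct of (\ref{base}) with respect to $I$ is equivalent to the
conjunction of the atoms in $A$. So we need to consider only nonempty sets
$Y\subseteq V$ as candidates for being unfounded, and for them (\ref{base})
imposes no condition. Fix $A$ and $Y$, and say that a formula $F$ \emph{holds}
if $I\setminus Y\models F^I$.

For $v\in V$, let $N_v$ be the conjunction of all atoms $u$ such that $(v,u)$ is
an edge of $G$. Thus
\begin{equation}\label{fact}
N_v\hbox{ fails to hold iff $v$ has a $G$-edge into $Y$.}
\end{equation}
When $N_v$ fails, the implication $u\to N_v$ acts as the negation of $u$. This
use of implication appears in \cite[Section~2.5]{fer11} and in
example~(\ref{ex}).

With a linear increase in length, we may assume that $\psi$ is built from
literals, $\top$ and $\bot$ using $\land$ and $\lor$. For a family
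$P=(P_u)_{u\in V}$ of formulas, let $\psi[P]$ be obtained from $\psi$ by
replacing its literals simultaneously as follows:
$$
u\mapsto P_u,\quad \neg u\mapsto u\quad(u\in V),\qquad
x\mapsto\neg\neg x,\quad \neg x\mapsto\neg x\quad(x\in X).
$$
The formulas in the last three cases hold exactly when the literals that they
replace are true in $Y\cup A$. Since $\land$ and $\lor$ are monotone and commute
with the reduct, we have two facts.
\begin{enumerate}
\item[(A)] If each $P_u$ holds only when $u\in Y$, then $\psi[P]$ holds only
when $Y\cup A\models\psi$.
\item[(B)] If each $P_u$ holds exactly when $u\in Y$, then $\psi[P]$ holds
exactly when $Y\cup A\models\psi$.
\end{enumerate}

\medskip\noindent\emph{Part (a).}
Let $P^v_u$ be $u\to N_v$. The theory $T_a$ consists of (\ref{base}) and the
rules
\begin{equation}\label{ta}
(\psi[P^v]\to N_v)\to v\qquad(v\in V).
\end{equation}
The strictly positive atoms in the body of (\ref{ta}) are those of $N_v$, so
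that $\Gsp(T_a)=G+X$. If $v\notin Y$ then (\ref{ta}) holds. If $v\in Y$ then it
holds iff $N_v$ fails and $\psi[P^v]$ holds. When $N_v$ fails, $P^v_u$ holds
exactly when $u\in Y$. By (\ref{fact}) and (B), all rules (\ref{ta}) hold iff
$Y$ is anchored and $Y\cup A\models\psi$.

\medskip\noindent\emph{Part (b).}
We can no longer test directly whether $u\in Y$, because that would create an
edge $(v,u)$ in $\Gpnn$. Instead we pass this information along the paths
of~$H$. For each edge $(v,u)$ of $H$, let $E_{vu}$ be
$$((u\to N_v)\to N_v)\to v.$$
Define $R^0_{vu}$ to be $\top$ if $v=u$, to be $E_{vu}$ if $v\ne u$ and $(v,u)$
is an edge of $H$, and to be $\bot$ otherwise. Following Savitch \cite{sav70},
put
$$R^{i+1}_{vu}=\bigvee_{t\in V}(R^i_{vt}\land R^i_{tu}).$$
Let $Q^v_u$ be $R^i_{vu}$ for $i=\lceil\log_2n\rceil$. These formulas have
polynomially many distinct subformulas, and their length is $n^{O(\log n)}$. The
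theory $T_b$ consists of (\ref{base}) and the formulas
$$
N_v\to v,\quad v\lor\psi[Q^v]\quad(v\in V),\qquad
\top\lor E_{vu}\quad((v,u)\hbox{ an edge of }H).
$$

The only rules of these formulas with an atom in the head are $N_v\to v$ and
$E_{vu}$. Both contribute to each graph the $G$-edges leaving $v$. The rule
$E_{vu}$ also contributes $(v,u)$ to $\Gpnn$, and nothing else, since the first
occurrence of $N_v$ in its body is not positive. So $T_b$ has graphs
$(G+X,H+X)$. The formulas $\top\lor E_{vu}$ always hold; they only ensure that
every edge of $H$ is present.

By (\ref{fact}), the rules $N_v\to v$ all hold iff $Y$ is anchored. Assume that
it is. If $v\notin Y$ then $E_{vu}$ holds. If $v\in Y$ then $N_v$ fails, so that
$E_{vu}$ holds iff $u\in Y$. Thus $E_{vu}$ fails exactly when the edge $(v,u)$
leaves $Y$. Hence, for $v\in Y$, the formula $Q^v_u$ holds iff $H$ has a path
from $v$ to $u$ inside~$Y$.

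If $Y$ is unfounded, take any $v\in Y$. Then $\psi[Q^v]$ holds, and
$Y\cup A\models\psi$ by (A). Conversely, let $Y$ be an anchored loop such that
$Y\cup A\models\psi$. For every $v\in Y$, the formula $Q^v_u$ holds exactly when
$u\in Y$, so that $\psi[Q^v]$ holds by (B). For $v\notin Y$, the atom $v$ holds.
So $Y$ is unfounded.

\pf{Proof of Theorem~\ref{th:embed}.}
Let $\mathcal L$ be the family of anchored sets in the first case, and of
anchored loops in the second. Apply the corresponding part of
Theorem~\ref{th:realize}. In both cases,
\begin{equation}\label{crit}
V\cup A\hbox{ is stable iff no $Y\in\mathcal L$ satisfies }Y\cup A\models\psi.
\end{equation}
For $T_a$ this is immediate. For $T_b$, note that a minimal unfounded set is
anchored by Theorem~\ref{th:realize}(b). So it is an anchored loop: trivially if
it is a singleton, and by Theorem~\ref{th:upper} otherwise.

To choose $\psi$ we use pairwise independent hashing, as in \cite{sip83,val86}.
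Identify subsets of $V$ with vectors in $\mathbb F_2^n$, and let
$h:\mathbb F_2^n\to\mathbb F_2^m$ be a uniformly random affine map. Its values
at distinct points are uniform and pairwise independent. Fix
$z\in\mathbb F_2^m$, and let $\xi$ be the number of $Y\in\mathcal L$ with
$h(Y)=z$. Then $\mathbb E\xi=\mu=|\mathcal L|2^{-m}\ge1$ and
$\mathbb E\xi^2\le\mu^2+\mu$. By the Cauchy--Schwarz inequality,
$$\Pr[\xi>0]\ge\frac{\mu^2}{\mu^2+\mu}\ge\frac12.$$
Take $m+1$ independent maps $h_0,\dots,h_m$. The probability that some $z$ lies
in none of the images $h_j(\mathcal L)$ is at most $2^m2^{-(m+1)}=1/2$. Let $w$
list the coefficients of maps for which these images cover $\mathbb F_2^m$.
Since $m\le n$, it has $O(n^3)$ bits.

Each coordinate of $h_j$ is a parity of atoms of $V$ or its negation, and so is
expressed by a formula of length $O(n^2)$. Let $\varphi_j$ be obtained from
$\varphi$ by substituting these formulas for $z_1,\dots,z_m$, and let $\psi$ be
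$\varphi_0\lor\dots\lor\varphi_m$. Some $Y\in\mathcal L$ satisfies
$Y\cup A\models\psi$ iff some $z$ extends $A$ to a model of $\varphi$. The
theorem now follows from (\ref{crit}).

\pf{Proof of Theorem~\ref{th:classes}.}
Part (a) follows from Theorem~\ref{th:upper}, both for graphs and for pairs.

(b) Choose graphs in $\mathcal C$ along which $\log\lambda/\log n\to\infty$, and
put $m=\lfloor\log_2\lambda\rfloor$. Then $m\to\infty$ and $n=2^{o(m)}$. Apply
Theorem~\ref{th:embed} with $X=\emptyset$, building $G$ and $w$ into the
circuit. A circuit of size $(ns)^{O(1)}$ converts any formula $\varphi$ of
length at most $s$ into a set $T$ of nondisjunctive rules with $\Gsp(T)=G$. The
formula $\varphi$ is unsatisfiable iff $V$ is a stable model of $T$, and also
iff $T$ has a stable model. Composing this circuit with the assumed one, we get
a circuit of size
$$(\lambda+1)^\alpha(ns)^{O(1)}=2^{(\alpha+o(1))m}s^{O(1)}$$
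for unsatisfiability. It is nondeterministic if the assumed circuit is.

For pairs with sharing the argument is the same. Without sharing there is an
additional factor $n^{O(\log n)}$. It is $2^{o(m)}$ if we choose pairs along
which $\log\lambda/\log^2n\to\infty$.

(c) Let $M$ and $\varepsilon_m$ be as in $\mathrm{S}(0)$. By increasing
$\varepsilon_m$ we may assume that $2^{\varepsilon_mm}\ge m$. For $m\in M$, let
$G_m$ be $B_m$ together with $\lceil2^{\varepsilon_mm}\rceil$ isolated vertices.
Then $n=2^{o(m)}$ and $\lambda(G_m)=2^m-1$, so that $\lambda$ is not
polynomially bounded on these graphs.

Let $\Gsp(T)=G_m$. By Theorem~\ref{th:upper}, a model $I$ of $T$ is stable iff
it is pointwise stable and no set of vertices of $B_m$ is unfounded. Form the
conjunction of $T^I$, replace the atoms outside $B_m$ by $\top$, and add the
requirement that some vertex of $B_m$ belonging to $I$ be false. The result is a
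formula of polynomial length in $m$ variables. It is unsatisfiable iff no set of
vertices of $B_m$ is unfounded. Since $2^{\varepsilon_mm}\le n\le N$, the
circuit provided by $\mathrm{S}(0)$ has size $N^{O(1)}$. Under $\mathrm{NS}(0)$,
guess $I$ first and proceed in the same way.

\pf{Proof of Theorem~\ref{th:minors}.}
Assume that neither $B_k$ nor $S_k$ is a minor of $G$. Let $\mathcal F$ consist
of the anchored sets and the empty set. Let $U=\{u_1,\dots,u_d\}$ be
\emph{shattered} by $\mathcal F$, that is, let every subset of $U$ be the
intersection of $U$ with a member of $\mathcal F$. We will show that
$d\le k(k-1)$. The Sauer--Shelah lemma \cite{sau72,she72} then gives
$$\lambda(G)+1=|\mathcal F|\le\sum_{i\le k(k-1)}\binom ni\le(n+1)^{k(k-1)}.$$

Choose anchored sets $Y_i$ with $Y_i\cap U=\{u_i\}$. For $i=1,\dots,d$ in turn,
walk from $u_i$ along edges of $G$ inside $Y_i$, and stop on reaching a vertex
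that this walk or an earlier one has already visited. The edges traversed form a
subgraph $D$ in which every vertex has exactly one outgoing edge. So each weakly
connected component of $D$ contains exactly one cycle.

There are at most $k-1$ components, since $k$ disjoint cycles can be reduced to
$B_k$ by bypassing. Each component has at most $k-1$ vertices without incoming
edges. Otherwise, choose $k$ such vertices and one vertex of the cycle;
bypassing all other vertices of the component gives $S_k$.

Only the $i$-th walk can visit $u_i$. So either $u_i$ has no incoming edge in
$D$, or the $i$-th walk is a new cycle. The first case occurs at most $(k-1)^2$
times, and the second at most $k-1$ times. Hence $d\le k(k-1)$.

(a) If $\mathcal C$ omits some $B_k$ and some $S_{k'}$, then it omits both
graphs with the index $\max(k,k')$. Apply the bound just proved and
Theorem~\ref{th:upper}.

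(b) Membership in coNP and in $\Sigma_2^p$ follows from the definition of a
stable model. The class $\mathcal C$ contains all graphs $B_k$ or all graphs
$S_k$. Given a quantified formula $\exists X\,\forall z_1\cdots z_k\,\theta$,
let $V=\{z_0,\dots,z_k\}$, where $z_0$ is new. Let $G$ be $B_{k+1}$ in the first
case, and $S_k$ with the self-loop at $z_0$ in the second. The graph $G+X$
belongs to $\mathcal C$, because it is obtained by deleting edges from a larger
graph of the same family.

Every subset of $V$ containing $z_0$ is anchored. Apply
Theorem~\ref{th:realize}(a) with $\neg\theta$ as $\psi$. The model $V\cup A$ of
$T_a$ is stable iff $A$ satisfies $\forall z_1\cdots z_k\,\theta$. So $T_a$ has
a stable model iff the quantified formula is true. The case $X=\emptyset$ shows
that checking stability is coNP-hard.

\section{Conclusion}

For finite theories, Fandinno and Lifschitz's results are the case $\lambda=0$
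of a general picture. The graph $\Gsp$ confines the search for unfounded sets to
singletons and anchored sets, and it gives no other help: an arbitrary search
over the anchored sets can be encoded without changing the graph. With shared
subformulas, the same is true of $\Gsp$ and $\Gpnn$ together and their anchored
loops. Subject to the hardness assumptions of Theorem~\ref{th:classes}, a
substantially better method has to use more about a theory than these two
graphs, as head-cycle freeness \cite{ben94} and elementary loops \cite{geb11}
do.

One case remains open. When both graphs are prescribed and sharing is not
allowed, Theorem~\ref{th:classes} does not cover the classes on which
$\lambda(G,H)$ is superpolynomial but at most $n^{O(\log n)}$. The loss comes
only from the reachability formulas $Q^v_u$, and it does not arise when $\Gsp$
alone is prescribed.

\begin{thebibliography}{99}

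\bibitem{ben94} R.~Ben-Eliyahu and R.~Dechter. Propositional semantics for
disjunctive logic programs. \emph{Annals of Mathematics and Artificial
Intelligence} 12, 1994.

\bibitem{dea97} L.~de Alfaro. \emph{Formal Verification of Probabilistic
Systems}. PhD thesis, Stanford University, 1997.

\bibitem{eit95} T.~Eiter and G.~Gottlob. On the computational cost of
disjunctive logic programming: propositional case. \emph{Annals of Mathematics
and Artificial Intelligence} 15, 1995.

\bibitem{fag94} F.~Fages. Consistency of Clark's completion and existence of
stable models. \emph{Journal of Methods of Logic in Computer Science} 1, 1994.

\bibitem{fan21} J.~Fandinno and M.~Hecher. Treewidth-aware complexity in ASP:
not all positive cycles are equally hard. In \emph{Proceedings of AAAI}, 2021.
arXiv:2007.04620.

\bibitem{fan23} J.~Fandinno and V.~Lifschitz. Positive dependency graphs
revisited. \emph{Theory and Practice of Logic Programming} 23, 2023.
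arXiv:2207.08579.

\bibitem{fer11} P.~Ferraris. Logic programs with propositional connectives and
aggregates. \emph{ACM Transactions on Computational Logic} 12, 2011.
arXiv:0812.1462.

\bibitem{fer06} P.~Ferraris, J.~Lee and V.~Lifschitz. A generalization of the
Lin--Zhao theorem. \emph{Annals of Mathematics and Artificial Intelligence} 47,
2006.

\bibitem{geb11} M.~Gebser, J.~Lee and Y.~Lierler. On elementary loops of logic
programs. \emph{Theory and Practice of Logic Programming} 11, 2011.
arXiv:1012.5847.

\bibitem{gro07} M.~Grohe. The complexity of homomorphism and constraint
satisfaction problems seen from the other side. \emph{Journal of the ACM} 54,
2007.

\bibitem{har16} A.~Harrison and V.~Lifschitz. Stable models for infinitary
formulas with extensional atoms. \emph{Theory and Practice of Logic Programming}
16, 2016. arXiv:1608.01603.

\bibitem{kun26} M.~Kundu, F.~Panolan, S.~Saurabh, J.~Xue and M.~Zehavi. After
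ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668,
2026.

\bibitem{lif06} V.~Lifschitz and A.~Razborov. Why are there so many loop
formulas? \emph{ACM Transactions on Computational Logic} 7, 2006.

\bibitem{lif13} V.~Lifschitz and F.~Yang. Lloyd--Topor completion and general
stable models. \emph{Theory and Practice of Logic Programming} 13, 2013.

\bibitem{lin04} F.~Lin and Y.~Zhao. ASSAT: computing answer sets of a logic
program by SAT solvers. \emph{Artificial Intelligence} 157, 2004.

\bibitem{mar10} D.~Marx. Can you beat treewidth? \emph{Theory of Computing} 6,
2010.

\bibitem{bru26} MIT Hardness Group, J.~Brunner, E.~D.~Demaine, F.~Frei,
T.~Gomez, M.~Hecher, J.~Li and J.~Lynch. ETH is dead, long live SH.
arXiv:2611.02650, 2026.

\bibitem{ope26} OpenAI. The exponential time hypothesis is false. Preprint,
October 2026.

\bibitem{pea01} D.~Pearce, H.~Tompits and S.~Woltran. Encodings for equilibrium
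logic and logic programs with nested expressions. In \emph{Proceedings of EPIA},
2001.

\bibitem{sau72} N.~Sauer. On the density of families of sets. \emph{Journal of
Combinatorial Theory, Series A} 13, 1972.

\bibitem{sav70} W.~Savitch. Relationships between nondeterministic and
deterministic tape complexities. \emph{Journal of Computer and System Sciences}
4, 1970.

\bibitem{she72} S.~Shelah. A combinatorial problem; stability and order for
models and theories in infinitary languages. \emph{Pacific Journal of
Mathematics} 41, 1972.

\bibitem{sip83} M.~Sipser. A complexity theoretic approach to randomness. In
\emph{Proceedings of STOC}, 1983.

\bibitem{tru11} M.~Truszczy\'nski. Trichotomy and dichotomy results on the
complexity of reasoning with disjunctive logic programs. \emph{Theory and
Practice of Logic Programming} 11, 2011. arXiv:1007.2816.

\bibitem{val86} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique
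solutions. \emph{Theoretical Computer Science} 47, 1986.

\end{thebibliography}
\end{document}
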